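# The Worst-Case Sample Complexity of Imputation with Two-Way Dictionaries Is Linear in the Coding Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low rank two-way dictionary learning models a matrix as $LYWR^T$, with shared dictionaries $L,R$ and sparse codes $Y,W$ of inner dimension $k$. Ma, Magner, McNeil and Bogdanov use this model for reconstruction and for missing value imputation. Their sample complexity bound for reconstruction is essentially the number of dictionary entries and does not involve $k$. We show that no such bound holds for imputation, and we find the correct order.

Consider $n\times n$ data in the unit ball, $n\times n$ dictionaries, large $n$, any $k\le n$ and any $L_1$ budget $\kappa\ge2$. For truncated squared error, at a fixed small error tolerance and failure probability, the distribution-free sample complexity of imputation is $\Theta(kn^3)$. Without the rank constraint it is $\Theta(n^4)$, although the model has only $2n^2$ parameters. The lower bound holds for every imputation method, on noiseless data, even when entries are missing independently at random. The same orders give the VC dimension of the sets of exactly representable matrices. The hard instances use high-precision dictionaries and data with one large entry.

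## I. Introduction

A two-way dictionary represents a data matrix by combinations of column atoms and row atoms [2]. Ma et al. [1] propose to factor the coding matrix as $YW$, with inner dimension $k$ and $\|Y\|_1,\|W\|_1\le\kappa$. For dictionaries of sizes $N\times P$ and $M\times Q$, they bound the sample complexity of reconstruction by $NP+MQ$ times a logarithm. They also state a lower bound, and conclude that the rank has at most a polylogarithmic effect.

The second application in [1] is imputation. A code is fitted to the observed entries of a matrix and then used to predict the others. The low rank model does this better than its unrestricted counterpart in their experiments, but their bounds concern reconstruction only. We ask how far those bounds extend.

For square dictionaries the answer is
$$
\text{samples}\;\asymp\;\underbrace{(NP+MQ)}_{\text{dictionary entries}}\times\underbrace{k(P+Q)}_{\text{code entries}} .
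$$
The reason is that fitting one code can carry out a long computation. We make order $k$ of the rank-one terms of $YW$ solve copies of one linear program, stored in $L$. Each copy strips order $N$ digits from a real number, and $R$ passes the remainder to the next copy. A single dictionary entry can therefore hold order $kN$ bits, any one of which can be made to appear in a missing entry of the data.

Our contributions, under the size conditions (A) of Section IV, are:

- **Lower bound:** Every imputation method needs order $D=kN^2P\log(2P/N)$ samples in the worst case, even with noiseless data and random masks.
- **Matching upper bound:** The worst-case generalization gap on $S$ samples has exact order $\min\{1,\sqrt{D/S}\}$.
- **Role of the rank:** Codes of unrestricted rank behave as $k=\min\{N,M\}$. The rank constraint thus saves a factor of order $\min\{N,M\}/k$.
- **Capacity of the model:** The ranges of two-way dictionaries have VC dimension of order $D$.

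## II. Related Work

**Sample complexity of dictionary learning.** Generalization bounds for reconstruction error appear in [3]–[5] and, for low rank two-way codes, in [1]. They use the fact that the optimal *value* of the coding problem is stable under changes of the dictionary. Imputation depends on the *minimizer*. Mehta and Gray [6] study prediction from minimizers under stability conditions. The lower bounds of [7] for Kronecker-structured dictionaries concern estimation of the dictionary itself.

**VC dimension of polytopes.** The range of a single dictionary under an $L_1$ constraint is a symmetric polytope. Kupavskii [8] showed that polytopes with $v$ vertices in $\mathbb R^d$ have VC dimension $O(d^2v\log v)$. Kalmanovich and Kontorovich [9] recently found the exact order, $dv\log\binom vd$, for $d\ge4$. This is the closest earlier result. At $k=1$ our dimension bound is a centrally symmetric variant of theirs, and we do not claim that order as new. Our contribution is the further factor $k$, which can be as large as $N$ and costs no further parameters, together with its consequence for imputation.

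**Techniques.** Reading many bits from one real parameter is a classical source of VC lower bounds [10], [11]. Our digit extractor is in the spirit of deformed products [12], which are also used in [9]. Table lookup by a small linear program appears in [13]. The upper bound follows the use of real algebraic geometry in [10], [14], and especially the use of block elimination in [15]. The main new step is Lemma 1, which shows that the nonconvex constraint on $(Y,W)$ can enforce many coupled linear programs exactly.

## III. Preliminaries

**Codes and dictionaries.** The norm $\|\cdot\|_1$ is entrywise. As in [1], the class $\mathcal H$ consists of the pairs $h=(L,R)\in\mathbb R^{N\times P}\times\mathbb R^{M\times Q}$ whose columns (atoms) satisfy $\|L_i\|_2\|R_j\|_2\le1$ for all $i,j$. The *low rank model* has code set
$$
\mathcal Z(\kappa)=\{YW:\ Y\in\mathbb R^{P\times k},\ W\in\mathbb R^{k\times Q},\ \|Y\|_1,\|W\|_1\le\kappa\}.
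$$
The *unrestricted model* has $\mathcal Z(\kappa)=\{Z:\|Z\|_1\le\kappa^2\}$. In both models $\mathcal Z(\kappa)=\kappa^2\mathcal Z(1)$. A code stays feasible, in its new shape, if we delete rows or columns or replace two rows by their sum.

The *range* of $h$ is the compact set $\operatorname{range}(h)=\{LZR^T:Z\in\mathcal Z(\kappa)\}$. The reconstruction loss of [1] is the squared Frobenius distance to this set.

**Pseudo-dimension.** The pseudo-dimension of a class of real functions $f$ is the VC dimension of the sets $\{(x,t):f(x)>t\}$. We use the following result of Li, Long and Srinivasan [18]. Let a $[0,1]$-valued class have pseudo-dimension $d$, and let $\alpha,\nu,\delta\in(0,1/2]$. Then $O\big((d\log(1/\nu)+\log(1/\delta))/(\alpha^2\nu)\big)$ independent samples ensure, with probability at least $1-\delta$, that
$$
|\mathbb Ef-\hat{\mathbb E}f|\le\alpha(\mathbb Ef+\hat{\mathbb E}f+\nu)\quad\text{for all }f. \tag{1}
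$$

## IV. Problem Formulation and Sample Complexity

### A. Problem formulation

A sample is a pair $(X,\Omega)$, where $X\in\mathbb R^{N\times M}$ has $\|X\|_F\le1$ and the mask $\Omega\in\{0,1\}^{N\times M}$ marks the observed entries. A prediction $\hat X$ incurs the loss
$$
\min\{1,\ \|(\mathbf 1-\Omega)\odot(X-\hat X)\|_F^2\}. \tag{2}
$$
A dictionary $h$ predicts by minimizing $\|\Omega\odot(X-\hat X)\|_F$ over $\hat X\in\operatorname{range}(h)$. If there are several minimizers, we charge the largest of their losses. We write $\mathcal E(h)$ for the expected loss, or risk, and $\hat{\mathcal E}(h)$ for the average loss on $S$ independent samples.

Training matrices are given in full. An *imputation method* is any rule, possibly randomized, that maps the training set and a masked matrix $(\Omega,\Omega\odot X)$ to a prediction. It need not use a dictionary.

> **Main statistical problem:** How many samples are needed to impute nearly as well as the best dictionary in $\mathcal H$, for every distribution?

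Throughout, $c_0,C_0,N_0$ are positive absolute constants, and we assume
$$
N\ge N_0,\qquad 1\le k\le M\le N,\qquad 1\le Q/M\le P/N,\qquad \kappa\ge2. \tag{A}
$$
Up to transposition, the shape conditions cover square dictionaries for rectangular data, which is the experimental setting of [1]. They also cover all complete or overcomplete dictionaries for square data. We put
$$
D=kN^2P\log_2(2P/N).
$$
All three theorems hold for both models, with $k:=M$ in the unrestricted model.

### B. Sample complexity upper bound

**Theorem 1 (Generalization bound for imputation).** *Assume (A). The imputation losses of $\mathcal H$ have pseudo-dimension $O(D)$. Hence, for every distribution of $(X,\Omega)$ and all $\epsilon,\delta\in(0,1/2]$, each of the following holds with probability at least $1-\delta$.*

1. *If $S\ge C_0(D+\log(1/\delta))/\epsilon^2$, then $|\mathcal E(h)-\hat{\mathcal E}(h)|\le\epsilon$ for all $h\in\mathcal H$.*
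2. *If $S\ge C_0(D\log(1/\epsilon)+\log(1/\delta))/\epsilon$, then $\mathcal E(h)\le3\hat{\mathcal E}(h)+\epsilon$ for all $h\in\mathcal H$.*

The proof is in Section VI.

### C. Sample complexity lower bound

**Theorem 2 (Lower bound for every method).** *Assume (A). Let the mask be independent of $X$ and follow one of two laws:*

- *(i) exactly the entry $(1,1)$ is missing;*
- *(ii) the entries are missing independently, with a common probability in $[0.1,0.9]$.*

*For every $S\ge1$ and every imputation method, there are $h_*\in\mathcal H$ and a distribution of $X$ on $\operatorname{range}(h_*)$, with $\|X\|_F\le1$, such that the following holds. The risk of $h_*$ is $0$ in case (i) and at most $e^{-N/100}$ in case (ii). With probability at least $c_0$, the method trained on $S$ samples has risk at least*
$$
c_0\min\{1,\ D/S\}.
$$

**Theorem 3 (Optimality of the generalization bound).** *Assume (A). The family $\{\operatorname{range}(h):h\in\mathcal H\}$ has VC dimension $\Theta(D)$. Moreover, there is a distribution of $(X,\Omega)$ such that, for every $S\ge1$,*
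$$
\mathbb E\sup_{h\in\mathcal H}|\mathcal E(h)-\hat{\mathcal E}(h)|\ge c_0\min\{1,\sqrt{D/S}\}.
$$

Both proofs are in Section VII. Theorems 1 and 2 show that the sample complexity is $\Theta(D)$ for any fixed, sufficiently small $\epsilon$ and $\delta$. For $N=M=P=Q=n$ and $\kappa=2$, the comparison with [1] is as follows.

| Task | Samples |
|---|---|
| Reconstruction, any rank [1] | $O(n^2\log n)$ |
| Imputation, rank $k$ | $\Theta(kn^3)$ |
| Imputation, unrestricted rank | $\Theta(n^4)$ |

**Limitations.** These are worst-case statements, and we do not claim that they explain the experiments of [1]. The hard matrices carry their information in one large entry, so they are not incoherent. The hard dictionaries have entries with at least order $kN$ significant bits, and their codes are fitted exactly. High precision is unavoidable, since dictionaries with $b$-bit entries form a finite class with sample complexity $O(b(NP+MQ))$ at fixed accuracy. Finally, for arbitrary distributions we determine the dependence on $\epsilon$ only for uniform convergence. The sample complexity of the best method lies between orders $D/\epsilon$ and $D/\epsilon^2$.

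## V. Low Rank Codes as Coupled Linear Programs

This section constructs the hard dictionaries. The proofs of its two lemmas are in the Appendix.

**Definition 1 (Coupled system).** Let $\mathcal T_L=\{1,\dots,K\}$ and $\mathcal T_R$ be disjoint sets whose union $\mathcal T$ has size $r$. A coupled system has nonnegative unknown vectors $(z_t)_{t\in\mathcal T}$ and equations
$$
Az_t=b_t,\qquad A'z_u=b_u,\qquad (Hz_t)_u=(H'z_u)_t\qquad(t\in\mathcal T_L,\ u\in\mathcal T_R).
$$
For each unknown vector, the first equation must say that its entries sum to $1$. The columns of $H$ and $H'$ must have $L_1$ norm at most $1/4$. If $\mathcal T_R$ is empty, then $A',H,H'$ are omitted.

**Stage I: From a coupled system to a coding problem.** Put $\lambda_1=r$ and $\lambda_t=1$ for the other $t\in\mathcal T$. Let $\Lambda=\operatorname{diag}(\lambda_t)_{t\in\mathcal T_L}$. Let $B_L$ and $B_R$ have columns $(b_t)_{t\in\mathcal T_L}$ and $(b_u)_{u\in\mathcal T_R}$. For $0<\gamma\le1/r$, define
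$$
L_0=\begin{pmatrix}I&0&0\\0&I&H\\0&0&A\end{pmatrix},\quad
R_0=\begin{pmatrix}I&0&-H'\\0&I&0\\0&0&A'\end{pmatrix},\quad
X_0=\begin{pmatrix}\Lambda^2&0&0\\0&I&\gamma B_R^T\\\gamma B_L&0&0\end{pmatrix}.
$$
The first two blocks of rows and of columns are indexed by $\mathcal T_L$ and $\mathcal T_R$. We call the atoms indexed by $\mathcal T$ *tags*, and the other atoms *auxiliary*. Set
$$
\kappa_0=\sum_{t\in\mathcal T}\sqrt{\lambda_t^2+\gamma}\quad\text{(low rank)},\qquad
\kappa_0^2=\sum_{t\in\mathcal T}(\lambda_t^2+\gamma)\quad\text{(unrestricted)}.
$$
In both cases $\kappa_0\le2r$.

**Lemma 1 (Exact codes are solutions).** *Let $k\ge r$, and let $\gamma$ be sufficiently small in terms of $r$. In either model, the codes $Z\in\mathcal Z(\kappa_0)$ with $L_0ZR_0^T=X_0$ are exactly the matrices*
$$
Z=\sum_{t\in\mathcal T_L}(\lambda_t^2e_t+\gamma z_t)e_t^T+\sum_{u\in\mathcal T_R}e_u(e_u+\gamma z_u)^T, \tag{3}
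$$
*where $(z_t)_{t\in\mathcal T}$ solves the coupled system. Here $e_t$ selects tag $t$, and each $z_t$ occupies the auxiliary coordinates.*

The matrix $A$ is stored once in $L_0$ but is used $K$ times. This is the source of the factor $k$.

**Stage II: A coupled system that reads one stored bit.**

**Lemma 2 (Bit reader).** *Let $J,m,K,g$ be positive integers. There is a set $\mathcal I$ of $JKm^2g$ queries and, for each $\sigma\in\{0,1\}^{\mathcal I}$ and $q\in\mathcal I$, a coupled system with these properties.*

1. *Its matrices do not depend on $q$, and its right-hand sides do not depend on $\sigma$.*
2. *The matrix $A$ has $O(m)$ rows and $J+2^g(2m+g)+O(m)$ columns. If $K=1$, then $\mathcal T_R$ is empty. Otherwise $|\mathcal T_R|=6$, and $A'$ has $O(K)$ rows and columns.*
3. *The system has a solution. For a fixed vector $o$, every solution satisfies $o^Tz_1=\sigma_q$ and $o^Tz_t=0$ for $2\le t\le K$.*

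**Stage III: Placing the bit in a missing entry.** Call a mask *good* if every column has at least $N/30$ observed entries outside the first row. Let $E_{11}$ be the matrix with a single $1$, in position $(1,1)$.

**Proposition 1 (Shattering).** *Assume (A). For some $d$ of order $D$, there are matrices $X_1,\dots,X_d$ with zero first row and $\|X_q\|_F\le1/2$, and dictionaries $h_\sigma\in\mathcal H$ for $\sigma\in\{0,1\}^d$, with the following property. For every good mask, exactly one element of $\operatorname{range}(h_\sigma)$ agrees with $X_q$ on the observed entries outside the first row. That element is*
$$
X_q^\sigma=X_q+\tfrac12\sigma_qE_{11}.
$$

*Proof.* **Step 1: Choose the sizes.** For a small absolute constant $c_1$, apply Lemma 2 with
$$
J=\lfloor P/2\rfloor,\quad m=\lfloor c_1N\rfloor,\quad K=\max\{1,\lfloor c_1k\rfloor\},\quad g=1+\lfloor\tfrac12\log_2(P/N)\rfloor .
$$
Then $d=JKm^2g$ has order $D$, and $r\le k$. Form $L_0,R_0,X_0$, with $\gamma$ as in Lemma 1.

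We have $2^g(2m+g)\le4c_1P+4P/N$. So, for small $c_1$ and large $N_0$, the matrix $L_0$ has at most $N/30-1$ rows and at most $P-1$ columns. The matrix $R_0$ is $1\times1$ if $K=1$. Otherwise it has $O(K)$ rows and columns, which is at most $k\le M\le Q$ for small $c_1$.

**Step 2: Define the dictionaries and the data.** Append to $L_0$ a second copy of its first column, and call the result $L_1$. Let $f$ be the coefficient vector that selects this copy. Extend $o$ by zeros outside the auxiliary coordinates. Put
$$
L_2=\begin{pmatrix}L_1\\ \gamma r^{-2}f^T-o^T\end{pmatrix},\qquad \tilde X=\begin{pmatrix}X_0\\0\end{pmatrix}.
$$
These matrices have $n_0\le N/30$ rows. Let $V$ be an $(N-1)\times n_0$ Vandermonde matrix with distinct nodes, so that any $n_0$ of its rows are independent. With $\eta>0$ and $\Sigma=\operatorname{diag}(1,\eta,\dots,\eta)$, define
$$
L=\frac{\kappa_0^2}{2r^2\kappa^2}\begin{pmatrix}f^T\\ \eta VL_2\end{pmatrix},\qquad R=\Sigma R_0,\qquad X_q=\frac1{2r^2}\begin{pmatrix}0\\ \eta V\tilde X\Sigma\end{pmatrix}.
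$$
Pad these matrices with zeros to the required sizes. Zero atoms do not change the range. By Lemma 2, $h_\sigma=(L,R)$ depends only on $\sigma$, and $X_q$ depends only on $q$.

The scalar factor in $L$ is at most $1/2$. The first column of $R$ is $e_1$, and the other entries in its first row have absolute value at most $1/4$. So for small $\eta$, all atoms have norm at most $1$ and $\|X_q\|_F\le1/2$, for all $\sigma$ and $q$.

**Step 3: Uniqueness.** Apart from the padding, the range consists of the matrices
$$
\frac1{2r^2}\begin{pmatrix}f^TZR_0^T\Sigma\\ \eta VL_2ZR_0^T\Sigma\end{pmatrix},\qquad Z\in\mathcal Z(\kappa_0). \tag{4}
$$
Suppose (4) agrees with $X_q$ as in the statement. In each column we observe at least $n_0$ rows of $V$, so $L_2ZR_0^T=\tilde X$.

Replace the two rows of $Z$ that belong to the duplicated atom by their sum. The result is a feasible code of $X_0$ for $(L_0,R_0)$, so it has the form (3). Lemma 2 then gives $o^TZR_0^T=\gamma\sigma_qe_1^T$. The last row of the equation $L_2ZR_0^T=\tilde X$ now yields $f^TZR_0^T=r^2\sigma_qe_1^T$. Hence (4) equals $X_q^\sigma$.

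**Step 4: Existence.** Take a solution of the system and its code (3). The first row of this code is $r^2e_1^T$. Assign that row to the original atom if $\sigma_q=0$, and to the copy if $\sigma_q=1$. The resulting code is feasible and satisfies $L_2ZR_0^T=\tilde X$. By Step 3, it represents $X_q^\sigma$. ∎

## VI. Proof of Theorem 1

A *cell* of a family of real polynomials is a connected component of a set on which all of them have prescribed signs. We use three standard facts about a family of $s$ polynomials of degree at most $\Delta$, where $\Delta\ge2$.

- **(F1)** [16, §14.1] Let the variables be $(\theta,z)$ with $z\in\mathbb R^a$. There are $s^{a+1}\Delta^{O(a)}$ polynomials in $\theta$, of degree $\Delta^{O(a)}$, with the following property. On each of their cells, the set of sign vectors that the original family attains as $z$ varies is constant.
- **(F2)** [16, §5.1] Let the variables be $(\theta,v)$ with $v\in\mathbb R$. There are $(s\Delta)^{O(1)}$ polynomials in $\theta$, of degree $O(\Delta^2)$, with the following property. For each of their cells $U$, the cylinder $U\times\mathbb R$ splits into connected sets, each projecting onto $U$, on which the original family has constant signs.
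- **(F3)** [17, Theorem 2.17] In $n$ variables, the family has at most $(O(s\Delta))^n$ cells.

Put $E=kN\log_2(2P/N)$, so that $D=NPE$.

**Step 1: Parametrize the range.** Among the vectors $y$ with a given value of $Ly$, some minimizer of $\|y\|_1$ has at most $N$ nonzero entries. We may therefore restrict each column of $Y$ to $N$ positions, and likewise each row of $W$ to $M$ positions. There are $\binom PN^k\binom QM^k=2^{O(E)}$ choices of positions.

For each choice, write every coefficient as a difference of two squares, and bound the sum of these squares in place of the $L_1$ norm. This uses $O(E)$ variables and two quadratic constraints. In the unrestricted model we restrict $Z$ to $NM$ positions, and the same estimates hold with $k=M$.

**Step 2: Eliminate the code.** Fix $(X,\Omega)$ and a threshold $t\in[0,1)$, since other thresholds are trivial. Let $F(\hat X)$ and $G(\hat X)$ be the squared errors on the observed and the missing entries. The loss of $h$ exceeds $t$ if and only if some real $v$ satisfies both of these statements:

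- some $\hat X\in\operatorname{range}(h)$ has $F(\hat X)=v$ and $G(\hat X)>t$;
- no $\hat X\in\operatorname{range}(h)$ has $F(\hat X)<v$.

For each choice of positions, these statements involve at most four polynomials of bounded degree. Apply (F1) with $\theta=(h,v)$, and take the union over all choices. We obtain $2^{O(E)}$ polynomials of degree $2^{O(E)}$ on whose cells both statements have constant truth values.

Now apply (F2) to this family. We obtain $2^{O(E)}$ polynomials in $h$, of degree $2^{O(E)}$. Over each of their cells, every piece of the cylinder projects onto the whole cell and has constant truth values. So on each cell, a suitable $v$ exists either everywhere or nowhere.

**Step 3: Count.** Suppose $d$ triples $(X,\Omega,t)$ are shattered. The dictionary has at most $2NP$ entries. Applying (F3) to the union of the $d$ families gives
$$
2^d\le\big(d\,2^{O(E)}\big)^{2NP}.
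$$
Thus $d=O(NP(E+\log(NP)))=O(D)$.

The two generalization bounds follow from (1), with $(\alpha,\nu)=(\epsilon/3,1/2)$ and $(\alpha,\nu)=(1/2,\epsilon)$ respectively. ∎

## VII. Proofs of Theorems 2 and 3

We use the matrices and dictionaries of Proposition 1.

**The hard distribution for Theorem 2.** Let $w=\min\{1,(d-1)/(2S)\}$. Draw $q=1$ with probability $1-w$, and otherwise draw $q$ uniformly from $\{2,\dots,d\}$. The data matrix is $X_q^\sigma$, and $h_*=h_\sigma$.

**The true dictionary imputes correctly.** The data lie in the range, so every minimizer fits the observed entries exactly. On a good mask, Proposition 1 shows that the minimizer is $X_q^\sigma$ and the loss is zero. The mask in case (i) is good. In case (ii), a Chernoff bound and a union bound over the columns show that the mask fails to be good with probability at most $Ne^{-(N-1)/80}\le e^{-N/100}$.

**No method predicts an unseen bit.** Draw $\sigma$ uniformly. Each $q\ge2$ is absent from the training set with probability at least $1-Sw/(d-1)\ge1/2$. The test entry $(1,1)$ is missing with probability at least $1/10$.

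When both events occur for the test index $q$, the input of the method is independent of $\sigma_q$. Its prediction of entry $(1,1)$ is then wrong by at least $1/4$ with probability at least $1/2$.

Let $\mathcal E'\in[0,w]$ be the contribution of the indices $q\ge2$ to the risk of the trained method. We have shown that
$$
\mathbb E\,\mathcal E'\ge w\cdot\tfrac12\cdot\tfrac1{10}\cdot\tfrac12\cdot\tfrac1{16}=\frac w{640}.
$$
The same bound holds for some fixed $\sigma$. For that $\sigma$, we have $\mathcal E'\ge w/1280$ with probability at least $1/1280$. This proves Theorem 2. ∎

**The VC dimension in Theorem 3.** The matrix $X_q+\frac12E_{11}$ lies in $\operatorname{range}(h_\sigma)$ if and only if $\sigma_q=1$. So the VC dimension is at least $d$. For the upper bound, $X\in\operatorname{range}(h)$ means that $\|X-\hat X\|_F^2=0$ for some $\hat X$ in the range. Step 1 of Section VI, (F1) and the count in Step 3 give $O(D)$.

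**The generalization gap in Theorem 3.** Use mask law (i) and the uniform distribution on the matrices $X_q+\frac12E_{11}$. The loss of $h_\sigma$ on the $q$th matrix is $(1-\sigma_q)/4$. If $\hat p_q$ are the empirical frequencies, then
$$
\sup_\sigma|\mathcal E(h_\sigma)-\hat{\mathcal E}(h_\sigma)|=\frac18\sum_{q=1}^d\Big|\hat p_q-\frac1d\Big|.
$$
For $S\le d/2$, at least half of the frequencies vanish, so this is at least $1/16$.

For $S>d/2$, the centered binomial variable $U=S\hat p_q-S/d$ has second moment of order $S/d$ and fourth moment $O((S/d)^2)$. Hölder's inequality gives $\mathbb E|U|\ge(\mathbb EU^2)^{3/2}/(\mathbb EU^4)^{1/2}$, which has order $\sqrt{S/d}$. Summing over $q$ gives order $\sqrt{d/S}$. This proves Theorem 3. ∎

## VIII. Conclusion

Under (A), we determined the order of the distribution-free sample complexity of imputation with two-way dictionaries at fixed small accuracy. For square dictionaries it is the number of dictionary entries times the number of code entries. The rank-free bound of [1] therefore cannot be extended to imputation by any algorithm, and the rank constraint gives a polynomial worst-case saving on this task. A bound near the parameter count needs further assumptions, such as limited precision of the atoms.

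## Appendix: Omitted Proofs of Lemmas

### A. Proof of Lemma 1

Call a position of a coding matrix *allowed* if it is of one of three kinds:

- (tag $t$, tag $t$) with $t\in\mathcal T$;
- (auxiliary atom, tag $t$) with $t\in\mathcal T_L$;
- (tag $u$, auxiliary atom) with $u\in\mathcal T_R$.

Let $Z$ be nonnegative and supported on allowed positions. Write its diagonal tag entries as $\alpha_t$ and its auxiliary parts as $\gamma z_t$. Then $L_0ZR_0^T$ has diagonal tag entries $\alpha_t$, entries $\gamma((Hz_t)_u-(H'z_u)_t)$ in positions $(u,t)\in\mathcal T_R\times\mathcal T_L$, and blocks $\gamma Az_t$ and $\gamma(A'z_u)^T$. All its other entries vanish. So it equals $X_0$ exactly when $Z$ has the form (3) for a solution of the system.

Every such code lies in $\mathcal Z(\kappa_0)$. Indeed, its $t$th rank-one term has $L_1$ norm $\lambda_t^2+\gamma$, and in the low rank model we split this norm equally between the two factors.

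It remains to show that every $Z\in\mathcal Z(\kappa_0)$ with $L_0ZR_0^T=X_0$ is nonnegative and supported on allowed positions.

For $t\in\mathcal T$, let $\phi_t$ and $\psi_t$ be row $t$ of $L_0$ and of $R_0$, with one modification. If $t\in\mathcal T_L$, add to $\phi_t$ the row of $L_0$ that contains the all-ones row of $A$. If $t\in\mathcal T_R$, add to $\psi_t$ the corresponding row of $R_0$. Then
$$
\phi_t^TZ\psi_t=\lambda_t^2+\gamma. \tag{5}
$$
Both vectors equal $1$ on tag $t$ and vanish on the other tags. On auxiliary atoms, the modified vector equals $1$ and the other has absolute value at most $1/4$.

**The unrestricted model.** The matrix $\Gamma=\sum_t\phi_t\psi_t^T$ equals $1$ on allowed positions. Elsewhere it has absolute value at most $1/2$, by the bound on the columns of $H$ and $H'$. Summing (5) gives $\langle\Gamma,Z\rangle=\kappa_0^2\ge\|Z\|_1$, which proves the claim.

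**The low rank model.** Here $O(\cdot)$ hides factors that depend only on $r$. Discard zero terms and rescale the others to write
$$
Z=\sum_sy_sw_s^T,\qquad\|y_s\|_1=\|w_s\|_1=n_s .
$$
By Cauchy–Schwarz,
$$
\sum_sn_s\le\kappa_0\le\sum_t\lambda_t+r\gamma/2. \tag{6}
$$
We will twice use the inequality
$$
\|x\|_2\le\sqrt{\|x\|_\infty\|x\|_1}\le\tfrac12(\|x\|_\infty+\|x\|_1). \tag{7}
$$

**Step 1: Each factor is close to a single tag.** Let the largest tag coefficient of $y_s$ in absolute value occur at $i_s$ and have absolute value $n_s-\delta_s$. Define $j_s$ and $\delta_s'$ in the same way for $w_s$. Let $\bar y_s,\bar w_s\in\mathbb R^{\mathcal T}$ be the first $r$ coordinates of $L_0y_s$ and $R_0w_s$. By (7) and the bound on $H,H'$,
$$
\|\bar y_s\|_2\le n_s-\delta_s/2,\qquad\|\bar w_s\|_2\le n_s-\delta_s'/2 .
$$
The tag block of $X_0$ gives
$$
\sum_s\bar y_s\bar w_s^T=\operatorname{diag}(\lambda_t^2)_{t\in\mathcal T}. \tag{8}
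$$
Let $G$ have columns $(\bar y_s+\bar w_s)/2$. Then
$$
GG^T=\operatorname{diag}(\lambda_t^2)+\tfrac14\sum_s(\bar y_s-\bar w_s)(\bar y_s-\bar w_s)^T\succeq\operatorname{diag}(\lambda_t^2).
$$
So the nuclear norm of $G$ is at least $\sum_t\lambda_t$. It is also at most the sum of the column norms of $G$. (This argument is a case of the classical subadditivity of the sum of square roots of singular values.) Therefore
$$
\sum_t\lambda_t\le\sum_sn_s-\tfrac14\sum_s(\delta_s+\delta_s'),
$$
and (6) gives $\sum_s(\delta_s+\delta_s')\le2r\gamma$.

**Step 2: Each tag has one main term.** The vector $\bar y_s$ is within $2\delta_s$ of $\pm n_se_{i_s}$, and $\bar w_s$ is within $2\delta_s'$ of $\pm n_se_{j_s}$. Let $\mathcal S_t$ be the set of $s$ with $i_s=j_s=t$ and equal signs. These sets are disjoint. By (8),
$$
\lambda_t^2\le\sum_{s\in\mathcal S_t}n_s^2+O(\gamma).
$$
In particular $\mathcal S_t$ is nonempty. By (7),
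$$
\lambda_t\le\tfrac12\Big(\max_{s\in\mathcal S_t}n_s+\sum_{s\in\mathcal S_t}n_s\Big)+O(\gamma). \tag{9}
$$
Give the index $t$ to one largest term of $\mathcal S_t$, and call it a *main* term. Call all other terms *surplus*. Summing (9) over $t$ and using (6) shows that the surplus terms have $\sum n_s=O(\gamma)$. Then (9) gives $n_t\ge\lambda_t-O(\gamma)$.

After negating both factors where needed, the coefficients $y_t(t)$ and $w_t(t)$ are at least $1-O(\gamma)$. All the other coefficients of all the factors have total absolute value $O(\gamma)$.

**Step 3: The remaining errors vanish exactly.** Call the following coefficients *regular*:

- $y_t(t)$ and $w_t(t)$, for $t\in\mathcal T$;
- the positive auxiliary coefficients of $y_t$, for $t\in\mathcal T_L$;
- the positive auxiliary coefficients of $w_u$, for $u\in\mathcal T_R$.

Let $\nu_s$ be the total absolute value of the other coefficients of $y_s$ and $w_s$, and put $\nu=\sum_s\nu_s$. For a surplus term, $\nu_s=2n_s$. We show that $\nu=0$.

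Fix $t$, and expand (5) as $\sum_s(\phi_t^Ty_s)(\psi_t^Tw_s)$.

For $s=t$, both factors are positive and their sum is at most $2n_t-\nu_t/2$. Their product is therefore at most $(n_t-\nu_t/4)^2$.

For a main term $s\ne t$, both factors are $O(\gamma)$, because $\phi_t$ and $\psi_t$ vanish on tag $s$. One of $y_s,w_s$ has no regular coefficient apart from tag $s$. So one factor has absolute value at most $\nu_s$, and the product is $O(\gamma)\nu_s$.

For a surplus term, the product is at most $n_s^2=O(\gamma)\nu_s$.

Since $n_t-\nu_t/4\ge1/2$ for small $\gamma$, taking square roots gives
$$
\sqrt{\lambda_t^2+\gamma}\le n_t-\nu_t/4+O(\gamma)\nu .
$$
Sum over $t$, and add the inequality $0\le n_s-\nu_s/4$ for each surplus term. By (6),
$$
\kappa_0\le\kappa_0-\big(\tfrac14-O(\gamma)\big)\nu .
$$
For small $\gamma$ this forces $\nu=0$. Hence $Z$ is nonnegative and supported on allowed positions. ∎

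### B. Proof of Lemma 2

**Step 1: Store the bits.** A query is a tuple
$$
q=(i,j,t_*,s_*,l)\in[J]\times[m]\times[K]\times[m]\times[g].
$$
Let $\mathcal D=\{0,\dots,2^g-1\}$ and $\beta=2^{g+2}$. Let $\omega_{ij}(t,s)\in\mathcal D$ be the digit whose $l$th bit is $\sigma_{(i,j,t,s,l)}$ for each $l$. Define
$$
a_{ij}=\sum_{t=1}^K\sum_{s=1}^m\omega_{ij}(t,s)\,\beta^{-(t-1)m-s}\in[0,\tfrac14).
$$

**Step 2: The left program.** Each copy $t\in\mathcal T_L$ has the following variables:

- a probability vector $\pi$ on indices $i'\in[J]$;
- probability vectors $\mu_1,\dots,\mu_m$ on pairs $(\omega,\xi)\in\mathcal D\times\{0,\frac14\}$;
- a probability vector $\rho$ on pairs $(\omega,l')\in\mathcal D\times[g]$;
- scalars $x_0,\dots,x_m$, $\chi_0,\dots,\chi_m$ and $\mathrm{out}$ in $[0,1]$;
- three pairs $p^{\rm odd},p^{\rm even},p^{\rm bus}\in[0,1]^2$, whose six coordinates we call *ports*.

Expectations under these probability vectors are linear forms in the variables. Every copy satisfies
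$$
\mathbb E_\pi(i',i'^2)=(i,i^2),\qquad \mathbb E_\rho(l',l'^2)=(l,l^2), \tag{10}
$$
and, for $s\in[m]$,
$$
\mathbb E_{\mu_s}\xi=x_s,\qquad \beta x_{s-1}=\mathbb E_{\mu_s}\omega+x_s,\qquad \beta^2\chi_{s-1}=\mathbb E_{\mu_s}(\omega^2+2\omega\xi)+\chi_s. \tag{11}
$$

An equation $F=F'$ between forms with values in $[0,1]$ can be switched by the right-hand side. We impose $F-F'\le\theta$ and $F'-F\le\theta$, with $\theta=0$ for on and $\theta=1$ for off. The program contains the following $O(m)$ switched equations.

| Equation | Switched on in copy $t$ when |
|---|---|
| $(x_0,\chi_0)=\mathbb E_\pi(a_{i'j'},a_{i'j'}^2)$, for each $j'\in[m]$ | $t=1$ and $j'=j$ |
| $(x_0,\chi_0)=p^{e}$, for $e\in\{\text{odd},\text{even}\}$ | $t>1$ and $t-1$ has parity $e$ |
| $(x_m,\chi_m)=p^{e}$, for $e\in\{\text{odd},\text{even}\}$ | $t<K$ and $t$ has parity $e$ |
| $(x_m,\chi_m)=(0,0)$ | $t=K$ |
| $p^{\rm bus}=\mathbb E_{\mu_s}(\omega/\beta,\omega^2/\beta^2)$, for each $s\in[m]$ | $(t,s)=(t_*,s_*)$ |
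| $p^{\rm bus}=\mathbb E_\rho(\omega/\beta,\omega^2/\beta^2)$ | $t=1$ |
| $\mathrm{out}=\mathbb E_\rho[\text{bit }l'\text{ of }\omega]$ | $t=1$ |
| $\mathrm{out}=0$ | $t>1$ |

**Step 3: The right program.** If $K>1$, there is one right copy for each of the six ports. It has variables $v_1,\dots,v_K\in[0,1]$ and switched equations $v_t=v_{t+1}$ for $t<K$. The coupling identifies $v_t$ with that port in left copy $t$.

For the ports of $p^e$, where $e$ is odd or even, switch on the equations in which $t$ has parity $e$. For the ports of $p^{\rm bus}$, switch on all the equations. As a result, the final pair $(x_m,\chi_m)$ of copy $t$ equals the initial pair $(x_0,\chi_0)$ of copy $t+1$, and all copies share $p^{\rm bus}$.

**Step 4: Every solution outputs $\sigma_q$.** By (10), the index $i'$ has variance zero, so $\pi$ is concentrated on $i$. Join the $K$ copies into one sequence $(x_n,\chi_n)$, $0\le n\le Km$, with distributions $\mu_n$ for $n\ge1$. This sequence satisfies (11), starts at $(a_{ij},a_{ij}^2)$ and ends at $(0,0)$.

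Put $\Delta_n=\chi_n-x_n^2$. Then $\Delta_0=\Delta_{Km}=0$, and (11) gives
$$
\beta^2\Delta_{n-1}-\Delta_n=\operatorname{Var}_{\mu_n}\omega+2\operatorname{Cov}_{\mu_n}(\omega,\xi).
$$
Let $(\tilde\omega,\tilde\xi)$ be an independent copy of $(\omega,\xi)$. Since $\omega-\tilde\omega$ is an integer and $|\xi-\tilde\xi|\le1/4$,
$$
|\operatorname{Cov}(\omega,\xi)|=\tfrac12\big|\mathbb E(\omega-\tilde\omega)(\xi-\tilde\xi)\big|\le\tfrac18\mathbb E(\omega-\tilde\omega)^2=\tfrac14\operatorname{Var}\omega .
$$
Multiplying the preceding identity by $\beta^{-2n}$ and summing, we obtain
$$
0\ge\tfrac12\sum_{n=1}^{Km}\beta^{-2n}\operatorname{Var}_{\mu_n}\omega .
$$
So under each $\mu_n$ the digit takes a single value $\omega_n$. By (11), $a_{ij}=\sum_n\omega_n\beta^{-n}$. Finite base-$\beta$ expansions are unique, so these are the stored digits.

The bus therefore carries the first two moments of the constant $\omega_{ij}(t_*,s_*)$. Together with (10), this forces $\rho$ in copy $1$ to be concentrated on $(\omega_{ij}(t_*,s_*),l)$. Thus $\mathrm{out}=\sigma_q$ in copy $1$. In the other copies $\mathrm{out}=0$.

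**Step 5: A solution exists.** Let $\omega_n$ be the stored digits of $a_{ij}$. Take
$$
x_n=\sum_{n'>n}\omega_{n'}\beta^{n-n'}\in[0,\tfrac14),\qquad\chi_n=x_n^2 .
$$
Under $\mu_n$, let $\omega=\omega_n$ and let $\xi$ have mean $x_n$. Then (11) holds. In every copy, take $\pi$ and $\rho$ to be the point masses found in Step 4. Give the ports and outputs the values that the active equations prescribe, and set unused ports to zero. All constraints hold.

**Step 6: Put the system in the form of Definition 1.** Add a nonnegative slack variable to each inequality other than nonnegativity. This adds $O(m)$ variables on the left and $O(K)$ on the right. In every solution, the sum of the variables of a copy is bounded by a number $T$ that does not depend on $\sigma$ or $q$. Add one more variable to make this sum equal to $T$, and divide all variables by $T$. Multiply the coupling equations by a common small constant, so that the columns of $H$ and $H'$ have $L_1$ norm at most $1/4$. The value $\mathrm{out}$ is now a fixed linear form $o^Tz_t$.

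The numbers $a_{ij}$ occur only in $A$, and the query occurs only in the right-hand sides. The probability vectors have $J+2^g(2m+g)$ entries in total, and the left program has $O(m)$ further variables and $O(m)$ equations. This gives the stated sizes. ∎
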